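# On a lower bound for generally convergent exponential and other transcendental iterative methods

Claude

*Autonomous unpublished manuscript*

**Summary**

McMullen proved that no rational iteration is generally convergent for complex polynomials of degree $d\ge4$. His theorem does not apply to exponential methods. We study one-point iterations built from arithmetic operations and arbitrary meromorphic functions, nested in any way, whose arguments contain $k$ functionally independent quantities. We assume local convergence at all roots of every polynomial outside an algebraic set. We also assume that, for almost every polynomial, the iteration is not a transcendental self-map of the sphere with one or two punctures. For $d\ge 2k+4$, we prove that such an iteration has an extraneous attracting cycle for an open set of polynomials. In this class, general convergence therefore requires at least $(d-3)/2$ evaluations of one-variable special functions per step, whichever functions are used.

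**KEYWORDS**

attracting cycle, exponential formula, general convergence, lower bound, McMullen's theorem, transcendental iteration

## 1 | INTRODUCTION

Let $p$ be a monic complex polynomial of degree $d$, and let the equation

$$p(z)=0 \tag{1}$$

be solved by an iteration $z_{n+1}=T_p(z_n)$. Chen and Li [1, 2] proposed the exponential formulas

$$T_p(z)=z\exp\left\{-\frac{p(z)}{zp'(z)}\right\} \tag{2}$$

and

$$T_p(z)=z\exp\left\{-\frac{p(z)^2}{z\,\bigl(p(z)-p(z-p(z))\bigr)}\right\}. \tag{3}$$

Śmietański [3] carried (2) over to nonsmooth systems and suggested that it may outperform methods of Newton type. Some of his test runs nevertheless diverge or loop. This raises the question whether a better formula of the same kind, perhaps with more exponentials or with other special functions, can remove such failures, at least for (1).

A method is *generally convergent* if the iterates tend to a root for an open dense set of pairs $(p,z_0)$. Answering a question of Smale [4], McMullen [5] showed that generally convergent rational methods exist for $d\le3$ and do not exist for $d\ge4$. Ji and Xie [6] gave another proof of the underlying rigidity theorem. Shub and Smale [7] showed that the obstruction disappears if complex conjugation is allowed, so one additional operation can change the answer. The Weierstrass and Ehrlich–Aberth methods, which are rational maps of several variables, are also not generally convergent [8, 9].

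McMullen's proof uses the fact that a rational map has finitely many critical points, which depend algebraically on $p$. A transcendental iteration may have infinitely many critical values, asymptotic values, and essential singularities, and all of them may move transcendentally. The bifurcation theory of Astorg et al. [10] treats transcendental families with finitely many singular values, a condition that we do not impose.

In this paper, we measure a formula by the number $k$ of independent quantities to which it applies special functions. For (2) and (3), $k=1$. Under the two assumptions given in the summary, we prove that general convergence is impossible for $d\ge2k+4$. If the iteration has no point with a finite backward orbit, $d\ge k+4$ is enough. There is no restriction on the growth of the special functions, on the depth of nesting, or on the amount of arithmetic. For $k=0$, we recover McMullen's theorem for locally convergent methods.

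The main idea is to hold the arguments of the special functions fixed. On the resulting level sets, the iteration and its derivative are rational functions of bounded degree. If $d$ is large compared with $k$, a limit of these sets contains an algebraic curve along which a singular value can be followed. We then use the finiteness of holomorphic maps into the thrice-punctured sphere, an idea taken from [5].

Section 2 collects the tools from complex analysis. Section 3 defines the class of methods and proves the theorem. Section 4 contains examples and conclusions.

## 2 | PRELIMINARIES

We write $\hat{\mathbb C}$ for the Riemann sphere and $f^n$ for the $n$th iterate of $f$. The *backward orbit* of $z$ is $\bigcup_{n\ge0}f^{-n}(z)$, and $z$ is *exceptional* if this set is finite. Riemann surfaces are connected. A surface has *finite type* if it is a compact surface with finitely many points removed.

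Countable unions of polar sets are polar. A closed polar subset of a Riemann surface does not disconnect it and is removable for locally bounded holomorphic functions [11]. By Josefson's theorem [12], a countable union of locally analytic subsets of $\mathbb C^d$ of positive codimension lies in $\{\theta=-\infty\}$ for some plurisubharmonic function $\theta\not\equiv-\infty$ on $\mathbb C^d$.

We call an open subset $\mathcal U$ of a connected complex manifold $M$ *large* if there is a chain

$$M=\mathcal U_0\supset\mathcal U_1\supset\dots\supset\mathcal U_m=\mathcal U$$

in which each $\mathcal U_{j-1}\setminus\mathcal U_j$ is a proper analytic subset of $\mathcal U_{j-1}$.

*Remark 1.* Large sets are connected and dense. The preimage of a large set under a holomorphic map from a connected manifold is large or empty. In a Riemann surface, the complement of a large set is closed and countable.

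**Lemma 1.** *Let $T$ be meromorphic on a set obtained from $M$ by successively removing $m$ hypersurfaces. Then the largest open subset of $M$ to which $T$ extends as a holomorphic map into $\hat{\mathbb C}$ is large.*

*Proof.* We use the theorems of Levi and Thullen–Remmert–Stein [13] in the following form. If an open set $G$ meets every irreducible component of a hypersurface $A$ of a manifold $N$, then meromorphic functions and hypersurfaces extend from $(N\setminus A)\cup G$ to $N$.

Let $G$ be the largest open set on which $T$ is meromorphic. We show by induction on $m$ that $G$ is also obtained by removing $m$ hypersurfaces, possibly empty. Let $A$ be the first hypersurface removed. By induction, $G\setminus A$ is obtained from $M\setminus A$ by removing some hypersurfaces $H_2,\dots,H_m$.

Remove from $M$ the components of $A$ that miss $G$. In the remaining manifold, the closure of $H_2$ is a hypersurface by the quoted theorem, and it misses $G$. Remove it. What remains of each surviving component of $A$ is still irreducible and still meets $G$, so we can continue with $H_3,\dots,H_m$. We arrive at a manifold $N$ with $N\setminus A\subset G\subset N$. The function $T$ extends to $N$, and hence $G=N$. Finally, remove the indeterminacy set of $T$, which is analytic in $G$. □

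**Lemma 2** (Compare Tsuji [14]). *Let $Y$ be a noncompact Riemann surface, let $\mathcal U\subset Y\times\mathbb C$ be large, and let $X$ be a nonempty closed analytic curve in $\mathcal U$. Suppose that the projection $\pi:X\to Y$ has discrete fibers and that $X$ is bounded over each compact subset of $Y$. Then $Y\setminus\pi(X)$ is polar.*

*Proof.* The set $\pi(X)$ is open. Suppose that its complement contains a nonpolar compact set $K$, and fix $x^*\in X$. Take the capacitary potential of $K$ in a smoothly bounded, relatively compact domain containing $K$ and $\pi(x^*)$, and extend it by zero. Its pullback $u_0$ is continuous and subharmonic on $X$, with $0\le u_0\le1$. The set $X_0=\{u_0>0\}$ contains $x^*$ and is relatively compact in the Stein manifold $M_0=Y\times\mathbb C$.

Let $(\mathcal U_j)$ be a chain for $\mathcal U$. Inductively, choose a holomorphic function $q_j$ on $M_{j-1}$ that vanishes on $M_{j-1}\setminus\mathcal U_j$ but not at $x^*$, and scale it so that $|q_j|\le1$ on $X_{j-1}$. Put

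$$M_j=\{q_j\ne0\},\qquad u_j=u_{j-1}+\epsilon_j\log|q_j|,\qquad X_j=\{x\in X_{j-1}:u_j(x)>0\},$$

where $\epsilon_j>0$ is so small that $x^*\in X_j$. Then $M_j$ is Stein. Since $|q_j|\ge e^{-1/\epsilon_j}$ on $X_j$, this set is relatively compact in $M_j$.

At the end, $X_m$ is relatively compact in $X$. The positive subharmonic function $u_m$ tends to zero on its boundary, contrary to the maximum principle. □

**Lemma 3** (A form of the de Franchis theorem). *Let $Y$ have finite type, and let $h_n,h:Y\to\mathbb C\setminus\{0,1\}$ be holomorphic, with $h$ nonconstant. If $h_n\to h$ pointwise on a nonempty open set, then $h_n=h$ for large $n$.*

*Proof.* By Montel's theorem, the convergence is locally uniform on $Y$. By Picard's theorem, all the functions are meromorphic at the punctures. For large $n$, winding numbers around the punctures show that $h_n$ and $h$ have the same divisor, and so do $h_n-1$ and $h-1$. Thus $h_n=\alpha h$ and $h_n-1=\beta(h-1)$ with constants $\alpha,\beta$. As $h$ is nonconstant, $\alpha=\beta=1$. □

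Rempe-Gillen and Sixsmith [15] showed that a transcendental meromorphic function on the plane has arbitrarily small derivative over any neighborhood of a singular value. We need a local version that allows countably many singularities. The proof uses the standard device of pulling back a quasiconformal vector field.

**Lemma 4.** *Let $W,V\subset\mathbb C$ be discs with centers $x_0,v$, let $E$ be a relatively closed countable subset of $W$, and let $g$ be meromorphic on $W\setminus E$. Suppose that $|g'|\ge c>0$ on $g^{-1}(V)$ and that every point of $E$ is a limit of points where $g\notin V$. Then there are discs $W',V'$ centered at $x_0,v$ such that every point of $W'\cap g^{-1}(V')$ lies on a holomorphic branch $V'\to W\setminus E$ of $g^{-1}$.*

*Proof.* Let $\chi$ be smooth and compactly supported in $V$, with $0\le\chi\le1$ and $\chi=1$ near $v$. Put $\xi=\chi(g)/g'$ on $g^{-1}(V)$ and $\xi=0$ elsewhere in $W\setminus E$. Then $\xi$ is smooth on $W\setminus E$, and

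$$|\xi|\le1/c,\qquad |\bar\partial\xi|=|(\bar\partial\chi)\circ g|\le\|\bar\partial\chi\|_\infty .$$

The Cauchy transform of $\bar\partial\xi$ has modulus of continuity $O(t\log(1/t))$. It differs from $\xi$ by a bounded holomorphic function on $W\setminus E$, which extends to $W$. Hence $\xi$ extends to $W$, locally with the same modulus of continuity. By hypothesis, the extension vanishes on $E$. By Osgood's uniqueness theorem, a trajectory of a constant multiple of $\xi$ that starts outside $E$ never reaches $E$.

Let $W'$ have half the radius of $W$. Choose $V'\subset\{\chi=1\}$ with diameter less than $c/4$ times the radius of $W$. For $x\in W'\cap g^{-1}(V')$ and $u\in V'$, the solution of

$$\dot\gamma=(u-g(x))\,\xi(\gamma),\qquad \gamma(0)=x,$$

stays in $W\setminus E$ for $0\le t\le1$. Its image under $g$ is the segment from $g(x)$ to $u$. So the local inverse of $g$ continues along all these segments and defines the required branch. □

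Suppose that $f$ is meromorphic on $\hat{\mathbb C}\setminus E$, where $E$ is compact, countable, and has no removable point. Then the image of any neighborhood of a point of $E$ is dense. Moreover, every such neighborhood contains an isolated essential singularity.

**Lemma 5** (Compare Bergweiler [16]). *Let $f$ and $E$ be as above, with $E$ possibly empty, and let $0$ and $\infty$ be attracting fixed points. Suppose that the backward orbit of $z$ has at least three points. Then this backward orbit meets a disc $B$, with $0\notin\overline B$, on which some $f^{-n}$ has two branches $g_1,g_2$ whose images are disjoint and relatively compact in $B$.*

*Proof.* The boundary $J$ of the basin of $0$ separates $0$ from $\infty$, so it is uncountable. Let $U$ be a disc meeting $J$. Either all iterates are defined on $U$ and do not form a normal family, or some iterate has an isolated essential singularity in $U$. By the theorems of Montel and Picard, $U$ meets the backward orbit of $z$. By the Ahlfors five islands theorem [16], given five discs with disjoint closures, some iterate maps a subdomain of $U$ conformally onto one of them.

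Choose five such discs centered at nonisolated points of $J$, with closures avoiding $0$. Each contains two disjoint, relatively compact subdomains of this kind. This defines a directed graph on five vertices with two edges leaving each vertex. Take a vertex in a strongly connected component that no edge leaves. Its two edges extend to closed paths $\alpha$ and $\beta$. The paths $\alpha\beta$ and $\beta\alpha$ give the two branches. □

## 3 | TRANSCENDENTAL ITERATIVE METHODS

We parametrize polynomials by their roots, $p(z)=\prod_{i=1}^d(z-r_i)$ with $r\in\mathbb C^d$. A *formula* is a finite computation

$$\begin{cases}s_j=R_j(r,z,u_1,\dots,u_{j-1}),\quad u_j=\varphi_j(s_j),\qquad j=1,\dots,m,\\ T(r,z)=R(r,z,u_1,\dots,u_m).\end{cases} \tag{4}$$

Here $R$ is a rational function, $R_j$ is a vector of rational functions, and $\varphi_j$ is an entire function of the corresponding number of variables. No denominator may vanish identically after substitution. The *rank* $k$ of the formula is the maximal rank of the Jacobian of the argument map

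$$\sigma(r,z)=(s_1,\dots,s_m).$$

*Remark 2.* (i) A meromorphic function is a quotient of two entire functions of the same argument, so meromorphic $\varphi_j$ are allowed at no cost in rank. (ii) A formula with $m$ evaluations of one-variable special functions has rank at most $m$. (iii) Every formula in the coefficients of $p$ has the form (4). We even allow a method to use the roots themselves.

Let $\mathcal D\subset\mathbb C^d\times\hat{\mathbb C}$ be the largest open set to which $T$ extends as a holomorphic map into $\hat{\mathbb C}$. It is large by Lemma 1. Put $E_r=\{z:(r,z)\notin\mathcal D\}$, and let $T_r=T(r,\cdot)$ on $\hat{\mathbb C}\setminus E_r$. An orbit is defined as long as it avoids $E_r$.

**Assumption 1.** There is a nonempty Zariski open set $P\subset\mathbb C^d$ such that, for all $r\in P$ and all $i$,

$$(r,r_i)\in\mathcal D,\qquad T_r(r_i)=r_i,\qquad |T_r'(r_i)|<1 .$$

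**Assumption 2.** For almost every $r$, there is no set $A$ of one or two points such that $\emptyset\ne E_r\subset A$ and $T_r$ maps $\hat{\mathbb C}\setminus A$ into itself.

*Remark 3.* Assumption 1 is local convergence. Assumption 2 holds, in particular, if $E_r$ is empty or has at least three points for almost every $r$.

**Theorem 1** (Nonconvergence theorem). *Let $T$ be a formula of rank $k$ satisfying Assumptions 1 and 2, and let $d\ge2k+4$. Then, for every $\varepsilon\in(0,1)$, there is $r\in P$ such that $T_r$ has a cycle that is not a root and whose multiplier has modulus less than $\varepsilon$. Consequently, the iterates fail to converge to a root for a nonempty open set of pairs $(r,z_0)$, and $T$ is not generally convergent.*

*If, for almost every $r$, the map $T_r$ is rational or has no exceptional point, the same conclusions hold for $d\ge k+4$.*

*Proof.* An attracting cycle persists under small changes of $r$, together with a neighborhood that it attracts. It is therefore enough to find the cycle. Suppose that none exists for some $\varepsilon$.

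**Step 1. Normalization.** Shrink $P$ so that the roots are distinct. Conjugate $T_r$ by the Möbius map that sends $r_1,r_2,r_3$ to $0,\infty,1$. This gives a formula of the same rank, for which we keep the notation. The roots are now

$$0,\quad\infty,\quad1,\quad\lambda_4(r),\ \dots,\ \lambda_d(r).$$

For $r\in P$, the set $E_r$ is compact and countable by Remark 1, and $T_r$ is nonconstant.

Let $\Omega\subset P\times\hat{\mathbb C}$ be the open set of pairs whose orbit is defined and tends to $0$. The other roots also attract. Hence, locally uniformly in $r\in P$, there is $\delta>0$ such that

$$|z|\le1/\delta,\qquad|z-1|\ge\delta,\qquad|z-\lambda_i(r)|\ge\delta\qquad\text{for }(r,z)\in\Omega. \tag{5}$$

We shall use Lemma 3 with $h_n=(w_n-1)/(\lambda_i-1)$ and $h=1/(1-\lambda_i)$, which gives the following statement.

(F) *Let $Y$ have finite type, and let $r:Y\to P$ be holomorphic with $\lambda_i\circ r$ nonconstant. If holomorphic functions $w_n:Y\to\mathbb C$ are nowhere equal to $1$ or $\lambda_i\circ r$ and tend to $0$ on a nonempty open set, then $w_n\equiv0$ for large $n$.*

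Let $\mathcal N$ be the set of $r\in P$ for which some $e\in E_r$ is a removable singularity of $T_r$. For such $r$, choose a disc $\Delta\ni e$ with rational center and radius, with $\partial\Delta\cap E_r=\emptyset$, such that $T_r$ or $1/T_r$ extends holomorphically to $\overline\Delta$. The negative Laurent coefficients of this function on $\partial\Delta$ are holomorphic on the open set of parameters for which it is defined and finite on $\partial\Delta$. They vanish at $r$. They cannot all vanish near $r$, since the Cauchy integral would then extend $T$ to a neighborhood of $(r,e)$.

Thus $\mathcal N$ lies in countably many locally analytic sets of positive codimension. Fix a plurisubharmonic function $\theta\not\equiv-\infty$ on $\mathbb C^d$ that equals $-\infty$ on $\mathcal N$.

**Step 2. The local conjugacy at a root meets an obstruction.** Write $T_r(z)=a(r)z^q+\cdots$ near $0$, where $q\ge1$ and $a\not\equiv0$. If $a(r)\ne0$, the theorems of Koenigs and Böttcher [17] give a unique germ $\psi_r(\zeta)=\zeta+\cdots$ with

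$$T_r(\psi_r(\zeta))=\psi_r(a(r)\zeta^q). \tag{6}$$

Its coefficients are holomorphic in $r$. Put $\varrho(r)=\infty$ if $q=1$, and $\varrho(r)=|a(r)|^{-1/(q-1)}$ otherwise.

Suppose that $\psi_r$ extends to a holomorphic map from $\{|\zeta|<t\}$ into $\hat{\mathbb C}\setminus E_r$, where $t\le\varrho(r)$. By (6), its values lie in the basin of $0$. By (5) and Cauchy's estimate, $t\le1/\delta$.

We claim that the parameters for which $t=\varrho(r)$ is possible are not dense in $P$. For $q=1$, there are none. Let $q\ge2$, and suppose that they are dense. Then $|a|\ge\delta^{q-1}$ locally, so $a$ has no zeros in $P$. The Cauchy estimates for the coefficients of $\psi_r$ pass to all $r\in P$ by continuity. Hence $\psi_r(\zeta)$ is jointly holomorphic for $|\zeta|<\varrho(r)$, and its values satisfy the inequalities in (5).

Take a line $L$ meeting $P$ on which only $r_4$ varies. A component of

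$$\{(r,b):r\in L\cap P,\ b^{q-1}a(r)=1\}$$

is a finite unramified cover of $L\cap P$, so it has finite type. By (F), $\psi_r(b/n)\equiv0$ on it for large $n$. This contradicts $\psi_r'(0)=1$ and proves the claim.

We can therefore fix $r^*\in P$ for which $t=\varrho(r^*)$ is impossible, such that $a(r^*)\ne0$, $\theta(r^*)>-\infty$, and the hypotheses assumed for almost every $r$ hold at $r^*$. Write $f,E,\psi,a$ for the objects at $r^*$, and let $t<\varrho(r^*)$ be the largest possible radius. There is a point $\zeta_0$ with $|\zeta_0|=t$ across which $\psi$ has no extension with values outside $E$. Put

$$v=\psi(a\zeta_0^q).$$

By (6) and the injectivity of $\psi$ near $0$,

$$(r^*,v)\in\Omega,\qquad f^n(v)\ne0\quad\text{for all }n\ge0. \tag{7}$$

**Step 3. Almost critical points.** We prove two statements.

(a) There is a bounded sequence $z_j$ with $f(z_j)\to v$ and $f'(z_j)\to0$.

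(b) For every $e\in E$, there is a sequence $z_j\to e$ with $f^2(z_j)\to v$ and $(f^2)'(z_j)\to0$.

Given a disc $V'$ about $v$, let $U$ be a disc about $\zeta_0$ on which $\psi(a\zeta^q)\in V'$, and put $U^-=U\cap\{|\zeta|<t\}$. No branch $h:V'\to\hat{\mathbb C}\setminus E$ of $f^{-1}$ can pass through a point of $\psi(U^-)$. Indeed, by (6), the function $h(\psi(a\zeta^q))$ would then extend $\psi$ across $\zeta_0$.

If (a) fails, then $|f'|\ge c>0$ on the bounded set $f^{-1}(V)$ for some disc $V$ about $v$. By Lemma 4 and compactness, there is $V'$ such that every point of $f^{-1}(V')$ lies on a branch over $V'$. We have just excluded this.

If (b) fails, Lemma 4 applies to $g=f^2$ near $e$, with singular set $E\cup f^{-1}(E)$. Let $W',V'$ be the discs that it provides. The dense set $f(W'\setminus E)$ meets the open set $\psi(U^-)$, say at $f(x)$ with $x\in W'$. If $h$ is the branch of $f^{-2}$ through $x$, then $f\circ h$ is an excluded branch of $f^{-1}$. This proves (a) and (b).

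We now choose $\ell\in\{1,2\}$ and a nonexceptional point $z^*$.

- If $f$ is rational or has no exceptional point, take $\ell=1$ and a limit point $z^*$ of the sequence in (a). In the rational case, exceptional points are periodic, and $z^*$ is not periodic because $f(z^*)=v$ and (7) holds.
- Otherwise, take $\ell=2$ and a nonexceptional point $z^*\in E$. Such a point exists. If all points of $E$ were exceptional, the union of their backward orbits would have at most two points by Picard's theorem, contrary to Assumption 2.

Put $G(r,z)=T_r^\ell(z)$. In both parts of the theorem, we have $d\ge\ell k+4$ and a sequence with

$$z_j\to z^*\in\mathbb C,\qquad G(r^*,z_j)\to v,\qquad\partial_zG(r^*,z_j)\to0. \tag{8}$$

Moreover,

$$f^n(v)\ne z^*\quad\text{for all }n\ge0. \tag{9}$$

For $z^*\in E$, this holds because the orbit of $v$ avoids $E$. For $z^*\notin E$, it holds because $f(z^*)=v$ and $v$ is not periodic.

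**Step 4. An algebraic limit curve.** The map $G$ is given by a formula of rank at most $\ell k$, in which we keep the denominators of all $\ell$ steps. Let $\sigma$ now denote its argument map. Move each $(r^*,z_j)$ slightly to a point $x_j$ where no denominator vanishes and $\sigma$ has maximal rank. We do this so that $x_j\to(r^*,z^*)$, $G(x_j)\to v$, and $\eta_j=\partial_zG(x_j)\to0$.

Consider the points $(r,z,w)\in\mathbb C^{d+2}$ at which no denominator vanishes and

$$\sigma(r,z)=\sigma(x_j),\qquad\partial_zG(r,z)=\eta_j,\qquad r_i=r_i(x_j)\ \ (i=1,2,3),\qquad w=G(r,z). \tag{10}$$

At $(x_j,G(x_j))$, this set has dimension at least $d+1-\ell k-4\ge1$.

The first condition in (10) makes the values of all special functions and of their first derivatives constant. Substitute these constants into the formula and into the chain rule for $\partial_zG$. Then (10) becomes a system of polynomial equations, together with one polynomial condition $Q_j\ne0$ for the denominators. Conversely, a solution of this system satisfies (10), as one sees by evaluating (4) line by line. The number and the degrees of the polynomials are bounded independently of $j$.

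Cutting with hyperplanes if necessary, we obtain an irreducible algebraic curve $C_j$ through $(x_j,G(x_j))$ on which the polynomial equations hold. By Bézout's inequality [18], both the degree of $C_j$ and the number of zeros of $Q_j$ on $C_j$ are bounded. All other points of $C_j$ satisfy (10).

Projective curves of bounded degree form a compact family [19]. After passing to a subsequence, the closures of the $C_j$ converge in the Hausdorff metric to a projective curve $C$, and the zeros of $Q_j$ on $C_j$ converge to a finite set. Choose an irreducible component of $C$ through $(r^*,z^*,v)$. Let $Y$ be the normalization of its affine part over $P$.

The surface $Y$ is noncompact and has finite type. It carries holomorphic functions $r(y),z(y),w(y)$, which take the values $r^*,z^*,v$ at some point $y^*$. The coordinates $r_1,r_2,r_3$ are constant on $Y$. Let $Z\subset Y$ consist of the points over singular points of $C$, the points over limits of zeros of $Q_j$, and the points where $w(y)$ is a root. The set $Z$ is finite, because $v$ is not a root.

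**Step 5. The orbit of $w(y)$ avoids $z(y)$.** Put $w_n(y)=T_{r(y)}^n(w(y))$, and let $Y_n$ be the set on which this is defined. By (7) and Remark 1, $Y_n$ is large and contains $y^*$. We claim that

$$w_n(y)\ne z(y)\qquad\text{for all }n\ge0\text{ and }y\in Y_n\setminus Z. \tag{11}$$

Suppose that equality holds at such a point $y$, and put $H(r,z,w)=T_r^n(w)-z$. By (9) and the connectedness of $Y_n$, the corresponding point of $C$ is an isolated zero of $H$ on $C$. Take a small ball about it. For large $j$, the function $|H|$ is bounded away from zero on the intersection of $C_j$ with the boundary sphere, while its minimum on $C_j$ inside the ball tends to zero. By the maximum principle for $1/H$, the function $H$ has a zero on $C_j$ in the ball.

This zero satisfies (10), so $w=T_r^\ell(z)$ and $T_r^n(w)=z$. The resulting cycle is not a root, since $y\notin Z$. The derivative of $T_r^{n+\ell}$ along it is $\eta_j(T_r^n)'(w)$, which tends to zero as $j\to\infty$. The period divides $n+\ell$, so the multiplier also tends to zero. This contradicts our initial supposition and proves (11).

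It follows that $r$ is nonconstant on $Y$. Suppose otherwise. If $z$ is nonconstant, passing to the limit in (10) gives $(f^\ell)'=0$ on an open set, which is impossible. If $z$ is constant, then $w$ takes every complex value. Since $z^*$ has an infinite backward orbit, this contradicts (11). As $r_1,r_2,r_3$ are constant, some $\lambda_i\circ r$ is therefore nonconstant.

**Step 6. The point $w(y)$ stays in the basin.** We first discard a polar subset $\Pi$ of $Y$. It is the union of $Z$ and the following three sets.

1. The set where $r(y)\in\mathcal N$. It is polar, because $\theta\circ r$ is subharmonic and finite at $y^*$.
2. The set of $y$ over which one of the curves $\{(y,b):T^n_{r(y)}(b)=z(y)\}$ has a point where it is not locally a graph over $Y$. These curves have discrete fibers, so this set is countable.
3. The set where the backward orbit of $z(y)$ has fewer than three points.

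To see that the third set is polar, recall that $z^*$ is not exceptional. Hence there is $b^*$ such that $b^*$, $f(b^*)$, and $f^2(b^*)=z^*$ are distinct. (If $f^{-1}(z^*)$ is infinite, use Picard's theorem.) The set of $(y,b)\in Y\times\mathbb C$ for which $T^2_{r(y)}(b)$ is defined and $b$, $T_{r(y)}(b)$, $z(y)$ are distinct is therefore large. In this set, the curve $T^2_{r(y)}(b)=z(y)$ is nonempty. It is bounded over compact subsets of $Y$, because $T$ is holomorphic at $\infty$ and fixes it. Lemma 2 now gives the assertion.

Let

$$Y^\circ=\{y\in Y:(r(y),w(y))\in\Omega\}.$$

This set is open and contains $y^*$. Fix $y_1\in\partial Y^\circ\setminus\Pi$. We show that $y_1$ has a neighborhood in which the complement of $Y^\circ$ is countable.

Apply Lemma 5 to $T_{r(y_1)}$ and $z(y_1)$, and shrink the disc $B$ slightly. For $y$ in a small disc $\Delta\subset Y\setminus Z$ about $y_1$, the two inverse branches persist as holomorphic families $g_{1,y},g_{2,y}$. Their images are disjoint and lie in a fixed compact subset of $B$. Since $y_1\notin\Pi$, we may also assume that there is a holomorphic function $b:\Delta\to B$ with $b(y)$ in the backward orbit of $z(y)$.

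The branches contract the hyperbolic metric of $B$ uniformly. For every $\omega\in\{1,2\}^{\mathbb N}$, we thus obtain a uniform limit

$$\beta_\omega(y)=\lim_{j\to\infty}g_{\omega_1,y}\circ\dots\circ g_{\omega_j,y}(b(y)). \tag{12}$$

The functions $\beta_\omega$ are holomorphic, depend continuously on $\omega$, and have pairwise disjoint graphs. The orbit of $\beta_\omega(y)$ returns to $B$ infinitely often, so it does not tend to $0$.

The connected set $\Delta\cap Y_n$ meets $Y^\circ$, so $w_n\not\equiv\beta_\omega$ on it. If the two functions agreed at one point, Hurwitz's theorem would give a nearby point where $w_n$ equals one of the approximants in (12). A later iterate would then equal $z(y)$, contrary to (11). Hence $w_n$ avoids every $\beta_\omega$ on $\Delta\cap Y_n$.

Send three of the functions $\beta_\omega$ to $0,1,\infty$ by a Möbius map depending on $y$. Picard's theorem shows that $w_n$ extends meromorphically across every isolated point of $\Delta\setminus Y_n$. The extension still avoids every $\beta_\omega$. Otherwise, by Hurwitz's theorem, it would meet a neighboring graph $\beta_{\omega'}$ at a different nearby point. Repeating this along the finite chain that defines $Y_n$, we extend $w_n$ to all of $\Delta$, where it avoids every $\beta_\omega$.

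By Montel's theorem, the extended functions form a normal family. They tend to $0$ on $\Delta\cap Y^\circ$, and hence on all of $\Delta$. Therefore $\Delta\setminus Y^\circ$ lies in the countable set $\bigcup_n(Y\setminus Y_n)$, as required.

It follows that $\partial Y^\circ\setminus\Pi$ is countable, so $\partial Y^\circ$ is a closed polar set. Its complement is connected and must equal $Y^\circ$. On $Y^\circ$, every $w_n$ satisfies the inequalities in (5). So $w_n$ extends to a holomorphic function on $Y$ that is nowhere equal to $1$ or $\lambda_i\circ r$. By (F), $w_n\equiv0$ for large $n$. At $y^*$, this says that $f^n(v)=0$, which contradicts (7). □

By Remark 2, the theorem gives a lower bound on the cost of one step.

**Corollary 1.** *A generally convergent formula for degree $d$ that satisfies Assumptions 1 and 2 has rank at least $(d-3)/2$. If its special functions have one variable, it evaluates them at least $(d-3)/2$ times per step. If $T_r$ has no exceptional point for almost every $r$, both bounds improve to $d-3$.*

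## 4 | EXAMPLES AND CONCLUSIONS

For a single explicit formula, an extraneous cycle can often be found by hand. For (2), take

$$p(z)=(z-2)^2-1-4\pi i .$$

Then $p(1)/p'(1)=2\pi i$ and $p'(1)+p''(1)=0$, so $T_p(1)=1$ and $T_p'(1)=0$. The point $1$ attracts an open set of starting points, although it is not a root. Such a computation cannot tell whether a redesigned formula would succeed. Theorem 1 settles this for whole classes of formulas.

For instance, consider the steps

$$T(r,z)=z\,\Phi\!\left(\frac{h(r,z)}{z}\right). \tag{13}$$

Here $\Phi$ is any transcendental meromorphic function with $\Phi(0)=\Phi'(0)=1$. The correction $h$ is any rational function such that, for generic $r$, we have $h=0$ and $\partial_zh=-1$ at each root, and $h/z$ has at least three poles. Formulas (2) and (3) are of this type with $\Phi=\exp$. So is the method of [3] when it is applied to one polynomial equation.

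A step (13) has rank one. For $r$ outside an algebraic set, the roots are superattracting, and the poles of $h/z$ are essential singularities. Both assumptions therefore hold. They also hold for a composition of such steps, because the singularities of the first step persist. Consequently, no composition of $m$ steps of the form (13) is generally convergent for $d\ge2m+4$. Each step may use its own $\Phi$ and its own $h$, chosen for the degree $d$ and depending on all coefficients of $p$.

The theorem concerns stationary one-point iterations in the complex plane with single-valued meromorphic special functions. It does not cover line searches, branch cuts, complex conjugation, or iterations restricted to the real line. Assumption 2 excludes, for example, iterations that are transcendental entire functions of $z$. We need it to obtain a nonexceptional point $z^*$ through which the cycle can be closed, and we have not proved the theorem without it. The degree bound is sharp for $k=0$ by [5], and we make no claim of sharpness for $k>0$.

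Within these limits, no fixed number of evaluations of exponentials, or of any other meromorphic functions of one variable, gives general convergence in all degrees. The number of evaluations per step must grow at least linearly with the degree.
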